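# The value of adaptability in s–t connection

Claude

*Autonomous unpublished manuscript*

**Keywords:** Robust optimization, s–t connectivity, Adaptability, Length-bounded cuts, Menger's theorem

**Abstract.** In the adaptable robust connection problem one buys edges connecting $s$ and $t$ so that, after any $f$ edge failures, at most $r$ further edges restore the connection. We ask how much the recovery budget can save. Let $\rho(f,r)$ be the worst-case ratio of the optimum without recovery to the optimum with budget $r$, where parallel edges are allowed. For fixed $r$ and growing $f$, we show that $\rho(f,r)$ is $\Theta(f)$ for $1\le r\le3$, $\Theta(f\log f)$ for $r=4$, and $f\cdot2^{(1+o(1))\sqrt{2\log_2 f}}$ for $r=5$. For every fixed $r\ge5$ we determine $\log(\rho(f,r)/f)$ up to a factor $1+o(1)$. In particular, $\rho(f,r)=f^{1+o(1)}$ for every fixed positive budget. We also obtain a Menger-type theorem. If $r$ is fixed and two non-adjacent vertices stay within distance $r$ after the deletion of any $k-1$ other vertices, then they are joined by $k$ internally disjoint paths of total length at most $k^{1+o(1)}$.

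## 1. Introduction

A robust solution to an optimization problem has to work in every scenario, and this can make it expensive. Two-stage models reduce the expense by permitting a limited repair once the scenario is known. The ability to make repairs has a price of its own, so it is important to know how much it can save.

We study this question for the *adaptable robust connection problem (ARCP)* of Adjiashvili and Zenklusen [1]. Let $G=(V,E)$ be an undirected graph, possibly with parallel edges, that contains $f+1$ edge-disjoint paths between distinct vertices $s$ and $t$. A set $S\subseteq E$ is *$(f,r)$-recoverable* if it connects $s$ and $t$ and, for every set $F$ of at most $f$ edges, $G-F$ has an $s$–$t$ path with at most $r$ edges outside $S$. ARCP asks for the minimum size $\mathrm{OPT}_{f,r}(G)$ of such a set.

For $r=0$ the optimum is the least total length of $f+1$ edge-disjoint paths. It is remarked in [1] that adaptable solutions can be much smaller, but the saving is not quantified. We make the question precise as follows.

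**Value of adaptability.** For $f,r\ge1$, determine
$$\rho(f,r)=\sup_{G,s,t}\frac{\mathrm{OPT}_{f,0}(G)}{\mathrm{OPT}_{f,r}(G)}.$$

A bundle of $f+1$ parallel edges gives $\rho(f,r)\ge f+1$. Larger savings are possible because the recovery paths of different scenarios may overlap, so that disjoint paths are forced to be long.

*Main contribution.* We determine the growth of $\rho(f,r)$ in $f$ for every fixed budget (Theorem 1). The first cases are listed below. All logarithms have base 2.

| $r$ | $\rho(f,r)$ as $f\to\infty$ |
|---|---|
| $1,2,3$ | $\Theta(f)$ |
| $4$ | $\Theta(f\log f)$ |
| $5$ | $f\cdot2^{(1+o(1))\sqrt{2\log f}}$ |
| $6$ | $f\cdot2^{(1+o(1))\sqrt{\log f\,\log\log f}}$ |
| $7$ | $f\cdot2^{(1+o(1))(\frac32\log f)^{2/3}}$ |

Each recovery edge after the third increases the order of growth, yet no fixed budget saves a factor $f^{1+\varepsilon}$. The upper bounds include simple graphs, and the lower bounds transfer to simple graphs when the budget is doubled. It follows that one minimum-cost flow computation is an $f^{1+o(1)}$-approximation for ARCP with fixed $r$. For comparison, we show that $\rho(f,r)=\Theta(r^f)$ when $f$ is fixed.

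Section 2 reviews earlier work. Section 3 treats fixed $r$ and Section 4 treats fixed $f$. Section 5 lists open problems.

## 2. Related work

Adjiashvili and Zenklusen [1] solved ARCP for $f=r=1$, gave a 2-approximation for $f=1$, and proved hardness when both parameters are part of the input. The ratio between static and adaptable optima is a standard measure in two-stage optimization; see Bertsimas and Goyal [4]. We know of no earlier study of it for ARCP.

If $S$ is a single edge $st$, recoverability says that the rest of the graph has no small *length-bounded cut*. Lovász, Neumann-Lara and Plummer [6] compared such cuts with packings of short paths. Baier et al. [3] studied their complexity and the associated flows. Galil and Yu [5] and Bagchi, Chaudhary and Kolman [2] bounded the lengths of disjoint paths using global parameters, such as the order or the flow number of the graph.

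The closest work is that of Pyber and Tuza [7]. They showed that if no $k-1$ inner vertices meet all $s$–$t$ paths of length at most $r$, then there are $k$ internally disjoint paths whose lengths are bounded in terms of $k$ and $r$ alone. For fixed $r$, their bound is a polynomial in $k$ whose degree grows linearly with $r$. Corollary 9 gives $k^{1+o(1)}$, even for the total length. The polynomial dependence on $r$ for a fixed number of paths also goes back to [7], and Section 4 is its counterpart for ARCP.

We use three standard tools: potentials of minimum-cost flows [8], averaging over shifted thresholds, and the sparsity of random matchings on small sets, familiar from expander constructions.

## 3. Fixed recovery budget

For $r\ge4$ let $m=\lfloor(r-1)/2\rfloor$, and put
$$L=\begin{cases}1&\text{if $r$ is odd,}\\[2pt] \frac1m\log\log f&\text{if $r$ is even.}\end{cases}$$

**Theorem 1.** *Let $r\ge1$ be fixed and let $f\to\infty$. Then $\rho(f,r)=\Theta(f)$ for $r\le3$, and $\rho(f,4)=\Theta(f\log f)$. For $r\ge5$,*
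$$\log\frac{\rho(f,r)}f=(1+o(1))\,L^{1/m}\left(\frac m{m-1}\log f\right)^{1-1/m}.$$

Sections 3.1 and 3.2 prove the upper bounds. Sections 3.3 and 3.4 prove the lower bounds.

### 3.1. An inequality for recoverable sets

Let $V(S)$ be the set of endpoints of edges in $S$, and let $c_j$ be the least total length of $j$ edge-disjoint $s$–$t$ paths. By Menger's theorem, $\mathrm{OPT}_{f,0}(G)=c_{f+1}$. Given $\pi:V\to\mathbb R$ and an edge $e=uv$, let $I_e$ be the closed interval between $\pi(u)$ and $\pi(v)$, and let $|I_e|$ be its length.

**Lemma 2.** *Let $1\le j\le f$ and $\Lambda=c_{j+1}-c_j$. There are $j$ edge-disjoint $s$–$t$ paths, whose edges form a set $H$ of size $c_j$, and a function $\pi:V\to[0,\Lambda]$ such that:*

1. *$\pi(s)=0$ and $\pi(t)=\Lambda$;*
2. *along each of the paths, $\pi$ increases by at least 1 on every edge;*
3. *$|I_e|\le1$ for every $e\notin H$.*

**Proof.** Replace each edge by two opposite arcs of unit cost and capacity. An integral minimum-cost flow of value $j$ is acyclic, so it gives the required paths. Its residual network has no negative cycle. Let $d$ denote the distance from $s$ in this network. By the successive shortest path theorem [8], $d(t)=\Lambda$.

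A flow arc $(u,v)$ has a residual reverse arc of cost $-1$, so $d(v)\ge d(u)+1$. In particular, $d$ takes values in $[0,\Lambda]$ on the paths. An edge $uv\notin H$ gives residual arcs of cost 1 in both directions. Truncating $d$ to $[0,\Lambda]$ therefore gives $\pi$. □

Fix an $(f,r)$-recoverable set $S$, put $k=f+1$, and apply Lemma 2 with $j=f$. For real $\ell\ge1$ define
$$\Phi(\ell)=\Lambda+\sum_{e\in H}\min\{|I_e|,\ell\},\qquad \psi(\ell)=\frac{\Phi(\ell)}{10k|S|\,\ell}.$$
The function $\psi$ is positive, continuous and non-increasing. Since $\sum_{e\in H}|I_e|=f\Lambda$, we have
$$\sum_{e\in H}(|I_e|-\ell)^+=k\Lambda-\Phi(\ell),\tag{1}$$
where $x^+=\max\{x,0\}$. Also $\Phi(1)=c_k$ and $\Phi(\ell)\le k\Lambda\le k\Phi(1)$. Hence
$$\frac{\mathrm{OPT}_{f,0}(G)}{|S|}=10k\,\psi(1),\qquad \psi(\ell)\le\frac{k\,\psi(1)}{\ell}.\tag{2}$$
Our task is to bound $\psi(1)$. Recoverability enters only through the next lemma.

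**Lemma 3.** *Let $r\ge3$ and $q=r-2$. For all real $\delta_1,\dots,\delta_q\ge1$,*
$$\sum_{i=1}^q\delta_i\psi(\delta_i)-\sum_{i=1}^{q-1}(\delta_i+\delta_{i+1})\,\psi(\delta_i+\delta_{i+1})\le\sum_{i=1}^q\delta_i.$$

**Proof.** Put $\Delta=\sum_i\delta_i$ and $T=\sum_{i=1}^q\Phi(\delta_i)-\sum_{i=1}^{q-1}\Phi(\delta_i+\delta_{i+1})$. We must show that $T\le10k|S|\Delta$.

The values of $\pi$ on $V(S)$ include $0$ and $\Lambda$. They divide $[0,\Lambda]$ into at most $2|S|$ open intervals, which we call *gaps*. For $x\in\mathbb R$ define thresholds $x_i=x+\delta_1+\dots+\delta_i$ for $0\le i\le q$. Call $x$ *admissible* if no threshold is a value of $\pi$ and some gap $(a,b)$ satisfies $a+1<x_0$ and $x_q<b-1$. The admissible points have measure at least $\Lambda-2|S|(\Delta+2)$.

For admissible $x$, label each vertex $v$ by the number of true statements among
$$\pi(v)>a,\quad \pi(v)>x_0,\quad\dots,\quad\pi(v)>x_q,\quad\pi(v)\ge b.$$
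Then $s$ has label $0$, $t$ has label $r+1$, and every vertex of $V(S)$ has one of these two labels. Let $F_x$ be the set of edges whose end labels differ by at least 2. In $G-F_x$, edges of $S$ preserve the label and other edges change it by at most 1. Every $s$–$t$ path in $G-F_x$ therefore has more than $r$ edges outside $S$. Recoverability gives $|F_x|\ge k$.

Every $e\in F_x$ has $|I_e|>1$, so it belongs to $H$. Moreover, one of the following holds:

- (a) $I_e$ contains at least two thresholds;
- (b) $I_e$ contains $[a,x_0]$ but not $x_1$;
- (c) $I_e$ contains $[x_q,b]$ but not $x_{q-1}$.

We integrate the number of edges of each type. The indicator of (a) equals the number of consecutive pairs of thresholds in $I_e$ minus the number of consecutive triples in $I_e$. Its integral over all real $x$ is thus
$$\sum_{i=1}^q(|I_e|-\delta_i)^+-\sum_{i=1}^{q-1}(|I_e|-\delta_i-\delta_{i+1})^+.$$
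By (1), these integrals sum to $k\Lambda-T$ over $e\in H$.

For a given gap, at most $f$ edges of $H$ satisfy $I_e\supseteq[a,a+1]$, since each path has at most one. Such an edge has type (b) only when $\max I_e\in[x,x+\delta_1]$. Type (b) therefore contributes at most $2|S|f\delta_1$ in total. Likewise, type (c) contributes at most $2|S|f\delta_q$. We obtain
$$k\bigl(\Lambda-2|S|(\Delta+2)\bigr)\le k\Lambda-T+4|S|f\Delta.$$
Since $\Delta\ge1$, this gives $T\le10k|S|\Delta$. □

### 3.2. The upper bounds

We first show that $\psi$ cannot be large at a point from which it decays steadily. Let $\lambda(\varepsilon)=1$ for odd $r$ and $\lambda(\varepsilon)=\log(1/\varepsilon)$ for even $r$.

**Lemma 4.** *For $r\ge5$ and $\eta>0$ there is $\varepsilon_0=\varepsilon_0(r,\eta)>0$ with the following property. If $0<\varepsilon\le\varepsilon_0$, $a\ge1$, and*
$$\psi(ay)\le\max\{1,\psi(a)y^{-\varepsilon}\}\quad\text{for all }y\ge1,\tag{3}$$
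*then $\log\psi(a)\le(1+\eta)\lambda(\varepsilon)\varepsilon^{1-m}$.*

**Proof.** Put $\theta_1=(1-\varepsilon)/2$ for odd $r$ and $\theta_1=\varepsilon/4$ for even $r$. Put $\theta_j=\varepsilon^2$ for $2\le j\le m-1$. Define an increasing sequence by $y_0=1$ and $y_j=(y_{j-1}/\theta_j)^{1/\varepsilon}$.

Apply Lemma 3 to
$$ay_{m-1},\ \dots,\ ay_1,\ a,\ ay_1,\ \dots,\ ay_{m-1},$$
taking the middle term twice if $r$ is even. This sequence has $r-2$ terms. Monotonicity of $\psi$ gives $(x+x')\psi(x+x')-x\psi(x)\le x'\psi(x)$. After division by $a$ we get
$$\Gamma\le2\sum_{j=1}^{m-1}y_{j-1}\psi(ay_j)+ry_{m-1},$$
where $\Gamma=\psi(a)$ for odd $r$ and $\Gamma=2\psi(a)-2\psi(2a)$ for even $r$.

By (3), $y_{j-1}\psi(ay_j)\le\theta_j\psi(a)+y_{j-1}$. For even $r$, (3) also gives $\Gamma\ge2(1-2^{-\varepsilon})\psi(a)-2$. Collect the multiples of $\psi(a)$ on the left. For small $\varepsilon$ their coefficient is at least $\varepsilon/2$ in both cases, so
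$$\tfrac\varepsilon2\,\psi(a)\le2r\,y_{m-1}.$$
As $\varepsilon\to0$,
$$\log y_{m-1}=\sum_{j=1}^{m-1}\varepsilon^{j-m}\log(1/\theta_j)=(1+o(1))\lambda(\varepsilon)\varepsilon^{1-m}.$$
The remaining term $\log(4r/\varepsilon)$ is negligible because $m\ge2$. □

**Proof of the upper bounds in Theorem 1.** For $r=3$, Lemma 3 gives $\psi(1)\le1$, so $\rho(f,3)\le10k$ by (2). This also covers $r<3$, since $\rho$ is non-decreasing in $r$.

For $r=4$, taking $\delta_1=\delta_2=a$ gives $\psi(a)\le\psi(2a)+1$. We may assume $\psi(1)\ge1$. Apply the inequality $\lceil\log(k\psi(1))\rceil$ times and use (2). This yields $\psi(1)\le2+\log k+\log\psi(1)$, so $\psi(1)=O(\log k)$.

Now let $r\ge5$, $\beta=m/(m-1)$ and $u=\log\psi(1)$. We may assume $u\ge(\log f)^{1/\beta}$, as otherwise the claimed bound holds. Put
$$U(z)=\max\{0,\log\psi(2^z)\},\qquad Z=\log k+u.$$
By (2), $U(z)=0$ for $z\ge Z$. Fix $\eta\in(0,1)$ and let $c=(1-\eta)u^\beta/Z$. Choose $z_0\in[0,Z]$ maximizing $U(z)^\beta+cz$, and write $u_0=U(z_0)$. Comparison with $z=0$ gives $u_0^\beta\ge\eta u^\beta$.

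For $z_0\le z\le Z$, maximality and the convexity of $x\mapsto x^\beta$ give
$$u_0^\beta-c(z-z_0)\ \ge\ U(z)^\beta\ \ge\ u_0^\beta+\beta u_0^{\beta-1}\bigl(U(z)-u_0\bigr).$$
Hence (3) holds with $a=2^{z_0}$ and
$$\varepsilon=\frac c{\beta u_0^{\beta-1}}\ge\frac{(1-\eta)u}{\beta Z}.\tag{4}$$
It also holds with every smaller positive $\varepsilon$. Since $u_0\to\infty$ as $f\to\infty$, Lemma 4 forces $\varepsilon\to0$, uniformly over all instances.

By (4) we now have $u=o(Z)$, so $Z=(1+o(1))\log f$. Using (4) again, $1/\varepsilon=O((\log f)^{1/m})$, so $\lambda(\varepsilon)\le(1+o(1))L$. Since $(\beta-1)(m-1)=1$, Lemma 4 gives
$$(c/\beta)^{m-1}=u_0\varepsilon^{m-1}\le(1+\eta+o(1))L.$$
Substitute $c=(1-\eta)u^\beta/Z$. As $\eta$ is arbitrary,
$$u\le(1+o(1))L^{1/m}(\beta\log f)^{1/\beta}.$$
The bound follows from (2). □

### 3.3. A family of instances

Let $h\ge1$ be an integer and $n=2^h$. Our graphs have vertices $s,1,\dots,n,t$, in this order.

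A *layer of level $j$*, where $0\le j\le h$, is built as follows. Split $1,\dots,n$ into consecutive blocks of size $2^j$, and place a perfect matching between every two consecutive blocks. Join $s$ to every vertex of the first block and $t$ to every vertex of the last. The layer consists of $2^j$ increasing $s$–$t$ paths, called *strands*. Each of the vertices $1,\dots,n$ lies on exactly one of them.

Given non-negative integers $d_0,\dots,d_h$, let $K$ be the edge-disjoint union of $d_j$ layers of level $j$ for each $j$. Put
$$\kappa=\sum_{j=0}^hd_j2^j,\qquad D_j=\sum_{i=j}^hd_i,\qquad W(z)=\sum_{j=0}^{h-1}d_j2^{-|j-z|}.$$
Thus $\kappa$ is the number of strands. Call $K$ *$r$-resilient* if deleting fewer than $\kappa$ edges always leaves an $s$–$t$ path of length at most $r$.

**Lemma 5.** *If $K$ is $r$-resilient and $\kappa\le f$, then $\rho(f,r)\ge nD_0$.*

**Proof.** Add $f+1-\kappa$ parallel edges $st$ to $K$, and let $S$ consist of one of them. A set of at most $f$ failures that contains all the new edges contains fewer than $\kappa$ edges of $K$. Hence $S$ is $(f,r)$-recoverable.

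The graph has $f+1$ edge-disjoint $s$–$t$ paths. Each cut defined by a proper initial segment of the vertex order has exactly $f+1$ edges, and every edge lies in such a cut. Any $f+1$ edge-disjoint paths must therefore use all edges, and there are at least $nD_0$ of these. □

For nonempty sets $A\subseteq B\subseteq\{1,\dots,n\}$, let $\mu(A,B)$ count the pairs consisting of a vertex $v\in A$ and a layer of level at least $\log|B|$ in which $v$ has a neighbor in $B$.

**Lemma 6.** *The matchings can be chosen so that, for all such $A$ and $B$,*
$$\mu(A,B)\le3|A|\,W(\log|B|)+8h|B|.$$

**Proof.** Choose all matchings independently and uniformly at random. Layers of level $h$ do not contribute to $\mu$. Fix $A$ and $B$, and let $X$ count those pairs in which the successor of $v$ on its strand lies in $B$.

A random matching between blocks of size $2^j\ge|B|$ sends $i$ specified vertices into $B$ with probability at most $(|B|2^{-j})^i$. Expanding $2^X$ as a sum over sets of pairs, we obtain
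$$\mathbb E\,2^X\le\prod_{\log|B|\le j<h}\bigl(1+|B|2^{-j}\bigr)^{d_j|A|}\le e^{|A|W(\log|B|)}.$$
By Markov's inequality, $X$ exceeds $\frac32|A|W(\log|B|)+4h|B|$ with probability at most $2^{-4h|B|}$. The same holds for predecessors. There are at most $(2n)^b\le2^{2hb}$ choices of $A\subseteq B$ with $|B|=b$. The total failure probability is therefore at most $2\sum_{b\ge1}2^{-2hb}<1$. □

From now on the matchings are chosen as in Lemma 6. The next lemma turns a violation of resilience into numerical inequalities.

**Lemma 7.** *Let $r\ge4$ and suppose that $K$ is not $r$-resilient. Then there are integers $\sigma$ and $1\le N_0\le\dots\le N_{m-1}\le n$ such that, with $z_i=\log N_i$ and*
$$Y_i=N_i\bigl(D_{\lceil z_{i+1}\rceil}-3W(z_{i+1})\bigr)-8hN_{i+1}\qquad(0\le i\le m-2),$$
*the following hold.*

1. *$d_hN_{m-1}<\sigma$.*
2. *$Y_i<\sigma$ for $0\le i\le m-2$.*
3. *If $r$ is even, then $\sigma\le N_0(4W(z_0)+8h)$.*
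4. *If $r$ is odd, then $\max\{\sigma,2Y_0\}\le N_0(D_{\lceil z_0\rceil}+W(z_0))$.*

**Proof.** Let $F$ be a set of fewer than $\kappa$ edges that meets every $s$–$t$ path of length at most $r$. Label each vertex by $p(v)=\min\{\mathrm{dist}_{K-F}(s,v),r+1\}$. Every edge whose end labels differ by at least 2 belongs to $F$. Put
$$A_i=\Bigl\{v:\ \bigl|p(v)-\tfrac{r+1}2\bigr|\le i+\tfrac12\Bigr\},\qquad N_i=|A_i|.$$
The set $A_0$ corresponds to the central label if $r$ is odd, and to the two central labels if $r$ is even. Each subsequent set adds one label on either side, and $A_{m-1}$ corresponds to the labels $2,\dots,r-1$.

Let $\sigma$ be the number of *intact* strands, meaning those disjoint from $F$. Define the *excess* of a strand $P$ as $(|P\cap F|-1)^+$. The total excess is $|F|-(\kappa-\sigma)$, which is less than $\sigma$. In particular, an intact strand exists. It visits every label, so $N_0\ge1$.

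(1) If $v\in A_{m-1}$, both edges of each level-$h$ strand $s,v,t$ belong to $F$. These strands have total excess $d_hN_{m-1}$.

(2) Consider the pairs consisting of a vertex $v\in A_i$ and a layer of level at least $z_{i+1}$ in which $v$ has no neighbor in $A_{i+1}$. By Lemma 6 there are at least $Y_i$ such pairs. For each pair, both edges of the layer at $v$ belong to $F$. Different pairs give different edges, because $A_i\subseteq A_{i+1}$. A strand containing $y\ge1$ pairs thus has excess at least $2y-1\ge y$. Hence $Y_i<\sigma$.

(3) Each intact strand has an edge with both ends in $A_0$. There are at most $N_0W(z_0)$ strands of level below $z_0$, and at most $\mu(A_0,A_0)$ intact strands of the other levels. Lemma 6 gives the claim.

(4) Let $\nu$ be the number of strands that meet $A_0$. Then
$$\sigma\le\nu\le\sum_jd_j\min\{2^j,N_0\}\le N_0\bigl(D_{\lceil z_0\rceil}+W(z_0)\bigr).$$
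By the argument for (2), these strands contain at least $2Y_0$ edges of $F$. Every other strand contains at least one. Thus $\kappa>|F|\ge\kappa-\nu+2Y_0$, so $2Y_0<\nu$. □

### 3.4. The lower bounds

It remains to choose the numbers $d_j$ so that the inequalities of Lemma 7 are inconsistent.

**Proof of the lower bounds in Theorem 1.** For $r\le3$, use $f+1$ parallel edges.

For $r=4$, take the largest $h$ with $21h2^h\le f$. Put $d_j=h$ for $j<h$ and $d_h=20h$. Then $\kappa\le f$ and $W(z)\le3h$. Parts 1 and 3 of Lemma 7 would give $20hN_0<\sigma\le20hN_0$. Hence $K$ is 4-resilient, and Lemma 5 gives $\rho(f,4)\ge h^22^h=\Omega(f\log f)$.

Now let $r\ge5$ and fix $\eta\in(0,1)$. Take the largest $h$ with $2h^22^h\le f$. Then $h=(1-o(1))\log f$ and $h^22^h=\Theta(f)$. Put $\alpha=1-1/m$ and $h_0=h/\log h$, and define $\gamma>0$ by
$$\gamma^m\alpha^{m-1}=(1-\eta)L.$$
For $0\le z\le h$ let
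$$w(z)=\gamma\bigl((h+h_0-z)^\alpha-h_0^\alpha\bigr),\qquad \varepsilon(z)=-w'(z)=\gamma\alpha(h+h_0-z)^{-1/m}.$$
The function $\varepsilon$ is increasing, with maximum $\bar\varepsilon=\varepsilon(h)=h^{-1/m+o(1)}$. Moreover,
$$w(z)\,\varepsilon(z)^{m-1}\le(1-\eta)L.\tag{5}$$

Put $D(z)=h^22^{w(z)}$, and choose the $d_j$ so that $D_j=\lfloor D(j)\rfloor$. Then $d_h=h^2$. For large $f$ we have $1/h\le\bar\varepsilon\le1/2$. For $j<h$ and $z\in[0,h]$ it follows that
$$d_j\le\bar\varepsilon D(j)+1\le2\bar\varepsilon D(j)\le2\bar\varepsilon D(z)\,2^{|j-z|/2}.$$
Consequently, uniformly in $z$,
$$W(z)\le14\bar\varepsilon D(z),\qquad D_{\lceil z\rceil}=(1-o(1))D(z),\qquad h\le\bar\varepsilon D(z).\tag{6}$$
In particular, $\kappa=2^h(h^2+W(h))\le f$ for large $f$.

Suppose that $K$ is not $r$-resilient. Apply Lemma 7 and put $Q=N_0D(z_0)$. Parts 3 and 4, together with (6), give
$$\sigma=O(\bar\varepsilon Q)\quad(r\text{ even}),\qquad \max\{\sigma,2Y_0\}\le(1+o(1))Q\quad(r\text{ odd}).\tag{7}$$
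Part 1 gives $hN_{i+1}<\sigma/h$. By (6) and the definition of $Y_i$,
$$N_iD(z_{i+1})\le(1+o(1))(Y_i+8\sigma/h).\tag{8}$$

For $i=0$, part 2 and (7) show that the right side of (8) is $O(\bar\varepsilon Q)$ when $r$ is even, and at most $(\frac12+o(1))Q$ when $r$ is odd. Taking logarithms gives, in both cases,
$$w(z_0)-w(z_1)\ge(1-o(1))L.$$
For every $i\le m-2$, the right side of (8) is at most $2Q$, again by part 2 and (7). Therefore
$$w(z_0)-w(z_{i+1})\ge z_i-z_0-1.$$

Write $\tau_i=z_i-z_0$ and $\varepsilon_*=\varepsilon(z_{m-1})$. Since $\varepsilon$ is increasing, $w(z_0)-w(z_i)\le\varepsilon_*\tau_i$. Hence $\varepsilon_*\tau_1\ge(1-o(1))L$. In particular, $\tau_i\ge\tau_1\to\infty$ for $i\ge1$. It follows that $\varepsilon_*\tau_{i+1}\ge(1-o(1))\tau_i$ for $1\le i\le m-2$. Combining these inequalities,
$$\varepsilon_*^{m-1}\tau_{m-1}\ge(1-o(1))L.\tag{9}$$

Finally, $h^2N_{m-1}<\sigma\le2Q$ gives
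$$\tau_{m-1}\le w(z_0)+1\le w(z_{m-1})+\varepsilon_*\tau_{m-1}+1.$$
Thus $\tau_{m-1}\le(1+o(1))w(z_{m-1})$. For large $f$, inequality (9) now contradicts (5) at $z=z_{m-1}$.

So $K$ is $r$-resilient for large $f$. Lemma 5 gives $\rho(f,r)=\Omega(f\,2^{w(0)})$, where
$$w(0)=(1-o(1))\gamma h^\alpha=(1-o(1))\bigl((1-\eta)L\bigr)^{1/m}\left(\frac{\log f}\alpha\right)^\alpha.$$
Since $\eta$ is arbitrary, Theorem 1 follows. □

### 3.5. Simple graphs, approximation and disjoint paths

Let $\rho_{\rm s}(f,r)$ be the value of adaptability restricted to simple graphs.

**Corollary 8.**

1. *For $r\ge2$ we have $\rho(f,\lfloor r/2\rfloor)\le\rho_{\rm s}(f,r)\le\rho(f,r)$. Thus $\rho_{\rm s}(f,r)=f^{1+o(1)}$ for fixed $r\ge2$. For fixed $r\ge10$, the ratio $\rho_{\rm s}(f,r)/f$ grows faster than every power of $\log f$.*
2. *For fixed $r$, with $f$ part of the input, ARCP has a polynomial-time $f^{1+o(1)}$-approximation algorithm.*

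**Proof.** (1) Subdividing every edge once makes the graph simple and doubles $\mathrm{OPT}_{f,0}$. It turns an $(f,\lfloor r/2\rfloor)$-recoverable set into an $(f,r)$-recoverable set of twice the size. The rest follows from Theorem 1.

(2) Compute $f+1$ edge-disjoint paths of least total length by minimum-cost flow. Their union is feasible for every budget, and its size is at most $\rho(f,r)\,\mathrm{OPT}_{f,r}(G)$. □

**Corollary 9.** *Fix $r$. Suppose that $s$ and $t$ are non-adjacent and remain within distance $r$ after the deletion of any set of at most $k-1$ other vertices. Then they are joined by $k$ internally vertex-disjoint paths of total length at most $k^{1+o(1)}$.*

**Proof.** We first note that the upper bounds of Theorem 1 hold for directed graphs. In Lemma 2, property 3 becomes $\pi(v)-\pi(u)\le1$ for arcs $(u,v)\notin H$. In Lemma 3, let $F_x$ consist of the arcs along which the label increases by at least 2. These arcs belong to $H$, and the count is unchanged. Section 3.2 uses only the resulting properties of $\psi$.

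Replace every vertex $v\ne s,t$ by an arc $(v^-,v^+)$. Replace every edge $uv$ by the arcs $(u^+,v^-)$ and $(v^+,u^-)$, where $s^\pm=s$ and $t^\pm=t$. Each arc touches a copy of a vertex other than $s$ and $t$. Hence deleting at most $k-1$ arcs leaves an $s$–$t$ path of length at most $2r-1$.

An added arc $(s,t)$ therefore forms a $(k,2r-1)$-recoverable set. The upper bound gives $k+1$ arc-disjoint paths of total length at most $k^{1+o(1)}$. At least $k$ of them avoid the added arc, and these correspond to internally disjoint paths in the original graph. □

## 4. Fixed number of failures

When $f$ is fixed, the value of adaptability grows polynomially in the budget, with degree $f$.

**Theorem 10.** *For all $f,r\ge1$,*
$$(r/f)^f\le\rho(f,r)\le3(r+1)^f.$$

**Proof.** Let $S$ be $(f,r)$-recoverable, and apply Lemma 2 with $1\le j\le f$. The values of $\pi$ on $V(S)\cup V(H)$ divide $[0,\Lambda]$ into at most $c_j+2|S|$ open intervals.

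Suppose that one of them, $J$, has length greater than $r$. Delete the $j$ edges of $H$ whose intervals contain $J$. A remaining edge whose interval meets $J$ lies outside $H$, so its interval has length at most 1. It also lies outside $S$, since otherwise its interval would contain $J$. Every remaining $s$–$t$ path thus has more than $r$ edges outside $S$, a contradiction.

Therefore $c_{j+1}-c_j\le r(c_j+2|S|)$, that is,
$$c_{j+1}+2|S|\le(r+1)(c_j+2|S|).$$
Together with $c_1\le|S|$, this proves the upper bound.

For the lower bound put $b=\lceil r/f\rceil$. Let $G_0$ be a single edge. Obtain $G_j$ by placing $b$ copies of $G_{j-1}$ in series and adding an edge between the two outer terminals $s$ and $t$. By induction, $G_j$ has $j+1$ edge-disjoint $s$–$t$ paths, and each edge lies in an $s$–$t$ cut of size $j+1$. Hence $\mathrm{OPT}_{f,0}(G_f)=|E(G_f)|\ge b^f$.

We claim that after $i\le j$ failures, the $s$–$t$ distance in $G_j$ is at most $1+i(b-1)$. This is clear if the added edge survives. Otherwise, induction on the $b$ copies gives the bound $b+(i-1)(b-1)$, which is the same. Since $1+f(b-1)\le r$, the added edge of $G_f$ alone is $(f,r)$-recoverable. □

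## 5. Conclusions

With a fixed positive recovery budget, the worst-case saving in ARCP is almost linear in the number of failures. When parallel edges are allowed, it is linear exactly for budgets up to three, and Theorem 1 describes the extra factor for every larger budget. The following questions remain open.

- Do the formulas of Theorem 1 for $r\ge4$ hold for simple graphs with the same budget?
- For fixed $f$, does $\rho(f,r)/r^f$ converge as $r\to\infty$? If so, is the limit $f^{-f}$?
- How large can $\mathrm{OPT}_{f,r}(G)/\mathrm{OPT}_{f,r+1}(G)$ be for $r\ge1$?
- For fixed $r\ge1$, does ARCP admit a polynomial-time $o(f)$-approximation? An algorithm that ignores recovery cannot achieve this.
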